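\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\so}{s_{opt}}
\newcommand{\lo}{\lambda_{opt}}

\title{The Error of the Generalized Lanczos Trust-Region Method:\\
Monotonicity up to $\sqrt2$ and a Sharp Comparison\\ with Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Lanczos trust-region (GLTR) method can be viewed as the
conjugate gradient (CG) method with a shift, the Lagrangian multiplier, that
changes at every iteration. We determine how much accuracy can be lost through
this change. Unlike the Euclidean error of CG, that of GLTR can increase, even on
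a convex problem. We prove that it never exceeds $\sqrt2$ times any earlier
error, nor $\sqrt2$ times the error of CG supplied in advance with the optimal
multiplier. Both statements hold for every problem and every iteration, the hard
case included, and $\sqrt2$ is best possible in both. The distances from an
iterate to its successors increase monotonically and give computable lower
bounds for its error. We also prove that GLTR is within the factor
$(\kappa+1)/(2\sqrt\kappa)$ of the best approximation from the Krylov subspace,
where $\kappa$ is the condition number of the optimally shifted matrix. This
factor replaces the known $2\sqrt\kappa$ and is optimal for every $\kappa$. For
convex problems, the objective error is within a factor of four of the
corresponding CG error.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric, $g\in\mathbb{R}^n$ nonzero and
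$\Delta>0$. We study the trust-region subproblem (TRS)
\begin{equation}\label{P}
\min_{\|s\|\le\Delta} q(s)=g^Ts+\tfrac12 s^TAs ,
\end{equation}
whose solutions have the following classical description.

\begin{theorem}[\cite{CGT,MS}]\label{kkt}
A vector $\so$ with $\|\so\|\le\Delta$ solves \eqref{P} if and only if, for some
$\lo\ge0$,
\[
(A+\lo I)\so=-g,\qquad A+\lo I\succeq0,\qquad \lo(\Delta-\|\so\|)=0 .
\]
\end{theorem}

The generalized Lanczos trust-region (GLTR) method of Gould, Lucidi, Roma and
Toint \cite{GLRT} restricts \eqref{P} to
$\K_k=\mathrm{span}\{g,Ag,\dots,A^kg\}$ and computes the solution $s_k$ and the
multiplier $\lambda_k$ of the restricted problem. Let $s_k(\lambda)\in\K_k$ be
the conjugate gradient (CG) iterate for $(A+\lambda I)s=-g$. Then
$s_k=s_k(\lambda_k)$. If $\lo$ were known, one could compute $s_k(\lo)$ instead.

Two groups of earlier results concern us. Put $H=A+\lo I$, let $\kappa$ be its
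condition number when $H\succ0$, and let $\pi_k$ be the orthogonal projector onto
$\K_k$.

\begin{itemize}
\item {\em Error bounds.} Zhang, Shen and Li \cite{ZSL} bound $q(s_k)-q(\so)$
and prove that
\begin{equation}\label{zsl}
\|s_k-\so\|\le 2\sqrt\kappa\,\|(I-\pi_k)\so\| .
\end{equation}
Carmon and Duchi \cite{CD} obtain sharp worst-case rates for the objective value;
their linear rate comes from rescaling an approximate solution of $Hs=-g$. Gould
and Simoncini \cite{GS} treat objective errors and residuals. Jia and Wang
\cite{JW} give a-priori bounds for $\lo-\lambda_k$, $\sin\angle(s_k,\so)$,
$q(s_k)-q(\so)$ and the residual norm, and the iterate $s_k(\lo)$ appears as an
auxiliary object in their analysis of $\lo-\lambda_k$. Feng and Wu \cite{FW}
improve several of these bounds and remove a spectral separation from the bound
for the solution.

\item {\em Monotonicity.} The values $q(s_k)$ decrease because the subspaces are
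nested, and the $\lambda_k$ increase \cite{LMV}. The norms of the iterates
increase for CG \cite{St} and for regularized quadratics \cite{CGL}. Hestenes and
Stiefel \cite{HS} prove that the Euclidean error of CG decreases, and Frommer
\cite{Fr} extends this to Lanczos approximations of Stieltjes matrix functions.
\end{itemize}

The analysis in \cite{JW} suggests two questions that, to our knowledge, have not
been considered. Can $\|s_k-\so\|$ or $\sin\angle(s_k,\so)$ increase with $k$,
and by how much? And, on one and the same problem, how much worse than $s_k(\lo)$
can $s_k$ be? In both questions \eqref{zsl} limits the loss to the factor
$2\sqrt\kappa$, which is unbounded as the hard case is approached.

A single inequality answers both questions. We prove that, for every TRS,
\begin{equation}\label{main}
\|s_k-\so\|\le\sqrt2\,\|s_j(\lambda)-\so\|
\qquad\text{for all } j\le k \text{ and } \lambda\ge\lambda_j .
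\end{equation}
The first question corresponds to $\lambda=\lambda_j$ and the second to $j=k$,
$\lambda=\lo$. The constant $\sqrt2$ is optimal in each of them. The same
argument shows that $\|s_j-s_k\|$ increases with $k\ge j$ and is a lower bound
for $\|s_j-\so\|$.

By refining the comparison with $s_k(\lo)$, we then find the optimal constant in
\eqref{zsl}:
\begin{equation}\label{main2}
\|s_k-\so\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\|(I-\pi_k)\so\| .
\end{equation}
Chen and Persson \cite{CP} have recently shown that this is the optimal constant
for CG and, more generally, for the Lanczos approximation of Stieltjes functions.
Their theorem applies to $s_k(\lo)$. It does not apply to $s_k$, whose shift
differs from that of $\so$. Thus, by \eqref{main2}, not knowing $\lo$ has no
effect on this constant. Finally, we bound $q(s_k)-q(\so)$ from both sides in
terms of the error of $s_k(\lo)$.

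The proofs compare vectors coordinate by coordinate in the Lanczos basis. The
change of signs that turns the Lanczos matrix into an $M$-matrix is a known
device; see \cite{Fr} and the related arguments in \cite{CGL}. The discrete
Wronskian belongs to the classical oscillation theory of Jacobi matrices
\cite{GK}. What is new is the combination of the resulting order properties with
the norm constraint, which allows us to compare errors across different shifts.

Section 2 collects preliminaries. Section 3 proves a comparison theorem for three
CG iterates with arbitrary shifts. Section 4 contains the bounds for the solution
and section 5 those for the objective value. Section 6 gives examples that
establish sharpness, and section 7 concludes.

We assume exact arithmetic. The norm $\|\cdot\|$ is the 2-norm,
$\|y\|_H^2=y^THy$, and $\so$ is an arbitrary fixed solution of \eqref{P}. Unless
we say otherwise, $H$ may be singular and the iterates may lie inside the trust
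region.

\section{Preliminaries}

\subsection{The GLTR method and shifted CG iterates}

Let $m$ be the first index with $\K_{m+1}=\K_m$. We multiply the $l$th Lanczos
vector by $(-1)^{l+1}$, call the result $p_l$, and extend $p_0,\dots,p_m$ to an
orthonormal basis $p_0,\dots,p_{n-1}$ of $\mathbb{R}^n$. Then $g=-\beta_0p_0$
with $\beta_0=\|g\|$. For $k\le m$, the operator $T_k=\pi_kA|_{\K_k}$ is
tridiagonal in this basis, with off-diagonal entries
$-\beta_1,\dots,-\beta_k<0$, and
\begin{equation}\label{lanczos}
Au=T_ku-\beta_{k+1}u_kp_{k+1}\qquad(u\in\K_k).
\end{equation}
Here $\beta_{m+1}=0$, and terms containing this factor are omitted. A subscript
on one of the vectors $u,v,w,x,y,z,f$ always denotes a coordinate, as in
$u_l=p_l^Tu$. A subscript on $s$ is an iteration number between $0$ and $m$.

We call $\lambda$ {\em admissible at step $k$} if $T_k+\lambda I\succ0$, and for
such $\lambda$ we put
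\[
s_k(\lambda)=\beta_0(T_k+\lambda I)^{-1}p_0 .
\]
This is the result of $k+1$ CG steps for $(A+\lambda I)s=-g$ started at zero.
Whenever we write $s_k(\lambda)$, the shift is understood to be admissible.

Theorem \ref{kkt}, applied on $\K_k$, gives $(T_k+\lambda_kI)s_k=\beta_0p_0$ and
$T_k+\lambda_kI\succeq0$. A null vector of $T_k+\lambda_kI$ would be orthogonal
to $p_0$, which is impossible for an eigenvector of an unreduced tridiagonal
matrix. Hence $\lambda_k$ is admissible at step $k$, and $s_k$ is unique. Since
$\K_m$ is invariant under $A$, the same argument applies to $\lo$ and $\pi_m\so$.
Therefore
\begin{equation}\label{repr}
s_k=s_k(\lambda_k),\qquad \pi_m\so=s_m(\lo).
\end{equation}

\subsection{Positivity and monotonicity}

The next two lemmas are essentially known \cite{CGL,Fr,LMV,St}. We include the
short proofs.

\begin{lemma}\label{pos}
The coordinates $0,\dots,k$ of $s_k(\mu)$ are positive. Let $u=s_j(\lambda)$ and
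$v=s_k(\mu)$ with $j\le k$ and $\lambda\ge\mu$. Then $u_l\le v_l$ for
$0\le l\le j$, and these inequalities are strict if $j<k$ or $\lambda>\mu$.
\end{lemma}

\begin{proof}
An irreducible positive definite matrix with nonpositive off-diagonal entries has
an entrywise positive inverse. This proves the first assertion. The second then
follows from
\begin{equation}\label{head}
(T_j+\lambda I)(\pi_jv-u)=(\lambda-\mu)\pi_jv+\beta_{j+1}v_{j+1}p_j ,
\end{equation}
which is obtained from the first $j+1$ equations for $v$.
\end{proof}

\begin{lemma}\label{mono}
If $j\le k$, then $\lambda_j\le\lambda_k\le\lo$ and $\|s_j\|\le\|s_k\|\le\|\so\|$.
\end{lemma}

\begin{proof}
If $\lambda_j>\lambda_k$, then $\lambda_j>0$, and Lemma \ref{pos} gives the
contradiction $\Delta=\|s_j\|<\|s_k\|$. So $\lambda_j\le\lambda_k$. If
$\lambda_k>0$, then $\|s_k\|=\Delta\ge\|s_j\|$. Otherwise both multipliers vanish
and Lemma \ref{pos} gives $\|s_j\|\le\|s_k\|$. The comparison of $s_k$ with $\so$
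is the same, since $\|s_m(\lo)\|\le\|\so\|\le\Delta$ by \eqref{repr}.
\end{proof}

\subsection{Two classical inequalities}

Let $B$ be symmetric with spectrum in $[a,b]$, $a>0$, and let
$C=(a+b)/(2\sqrt{ab})$. The Kantorovich inequality has the two equivalent forms
\begin{equation}\label{kant}
\|y\|_B\,\|y\|_{B^{-1}}\le C\|y\|^2,\qquad \|y\|\,\|By\|\le C\,y^TBy .
\end{equation}
Chebyshev's sum inequality states that, for weights $c_l\ge0$, a nonincreasing
sequence $\xi_l$ and a nondecreasing sequence $\eta_l$,
\begin{equation}\label{cheb}
\Big(\sum c_l\xi_l\eta_l\Big)\Big(\sum c_l\Big)\le
\Big(\sum c_l\xi_l\Big)\Big(\sum c_l\eta_l\Big).
\end{equation}

\section{A comparison theorem for shifted CG iterates}

For a fixed shift, Lemma \ref{pos} says that every coordinate increases with $k$.
This gives the theorem of Hestenes and Stiefel. In the GLTR method the shift
grows as well, and this pushes the coordinates down. We first show what remains
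of the ordering.

For $u,v\in\mathbb{R}^n$ define the Wronskian
\[
W_l(u,v)=\beta_{l+1}(u_lv_{l+1}-u_{l+1}v_l)\quad(0\le l\le m),\qquad
W_{-1}(u,v)=0 .
\]
The tridiagonal form of $A$ gives
\begin{equation}\label{green}
W_l(u,v)-W_{l-1}(u,v)=v_l(Au)_l-u_l(Av)_l\qquad(0\le l\le m),
\end{equation}
and the right-hand side is unchanged if $A$ is replaced by $H$. If $l<m$ and
$u_l,u_{l+1}>0$, then $W_l(u,v)$ has the sign of $v_{l+1}/u_{l+1}-v_l/u_l$.

\begin{lemma}\label{ratio}
Let $u=s_j(\lambda)$ and $v=s_k(\mu)$ with $j\le k$, and put $\rho_l=v_l/u_l$ for
$0\le l\le j$.
\begin{enumerate}
\item[\rm(i)] If $\mu\le\lambda$, then $1\le\rho_0\le\rho_1\le\dots\le\rho_j$.
\item[\rm(ii)] For arbitrary $\lambda$ and $\mu$, if $\rho_i\ge1$ for some $i$,
then $\rho_i\le\rho_{i+1}\le\dots\le\rho_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_l=W_l(u,v)$. By \eqref{green},
\[
W_0=(\mu-\lambda)u_0v_0+\beta_0(v_0-u_0),\qquad
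W_l-W_{l-1}=(\mu-\lambda)u_lv_l\quad(1\le l\le j).
\]
If $\mu\le\lambda$, then $W_0\ge\dots\ge W_j=\beta_{j+1}u_jv_{j+1}\ge0$, and
$\rho_0\ge1$ by Lemma \ref{pos}. This proves (i), and also (ii) in this case.

Let $\mu>\lambda$, so that $W_0<W_1<\dots<W_j$. If $\rho_0\ge1$, then $W_0>0$ and
the whole sequence $\rho_l$ increases. If $\rho_0<1\le\rho_i$, then $W_l>0$ for
some $l<i$, and hence for all larger $l$.
\end{proof}

In the following theorem the three shifts need not be ordered.

\begin{theorem}\label{three}
Let $i\le j\le k$, $u=s_i(\lambda)$ and $v=s_j(\mu)$, and let $w$ satisfy
$\pi_mw=s_k(\nu)$. Suppose that $\|u\|\le\|v\|\le\|w\|$. Then
\begin{equation}\label{back}
\|u-v\|\le\|u-w\|
\end{equation}
and
\begin{equation}\label{forw}
\|v-w\|\le\sqrt2\,\|tu-w\|\qquad\text{for } 0\le t\le\|v\|/\|u\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat u=t_0u$ with $1\le t_0\le\|v\|/\|u\|$. We shall prove that
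\begin{equation}\label{goal}
\|\hat u-v\|\le\|\hat u-w\|,\qquad
\|v-w\|\le\sqrt2\,\|\theta\hat u-w\|\quad(0\le\theta\le1).
\end{equation}
The choice $t_0=1$ then gives \eqref{back}, and $t_0=\|v\|/\|u\|$ gives
\eqref{forw}.

For $0\le l\le j$ put $\xi_l=\hat u_l/v_l\ge0$ and $\eta_l=w_l/v_l>0$. Since
$t_0\ge1$ and $\xi_l=0$ for $l>i$, Lemma \ref{ratio}(ii) shows that
\begin{equation}\label{shape}
\xi_l\le1\ \Longrightarrow\ \xi_l\ge\xi_{l+1}\ge\dots\ge\xi_j,\qquad
\eta_l\ge1\ \Longrightarrow\ \eta_l\le\eta_{l+1}\le\dots\le\eta_j .
\end{equation}

{\em Case 1: no index $l$ has both $\xi_l>1$ and $\eta_l>1$.}
Let $\gamma$ be the value of $\xi_l$ at the first index with $\eta_l>1$, and let
$\gamma=0$ if there is no such index. Then $0\le\gamma\le1$. By \eqref{shape}, we
have $\xi_l\ge\gamma$ and $\eta_l\le1$ before this index, and $\xi_l\le\gamma$
and $\eta_l>1$ from this index on. Hence
\begin{equation}\label{cross}
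(\gamma-\xi_l)(\eta_l-1)\ge0\qquad(0\le l\le j).
\end{equation}
We use the two identities
\begin{align*}
(\eta-\xi)^2-(1-\xi)^2&=(1-\xi)(\eta^2-1)+\xi(\eta-1)^2,\\
2(\eta-\xi)^2-(\eta-1)^2&=(1-\xi^2)(\eta^2-1)+\xi^2(\eta-1)^2+2\eta(1-\xi)^2 .
\end{align*}
Take $(\xi,\eta)=(\xi_l,\eta_l)$ in the first and
$(\xi,\eta)=(\theta\xi_l,\eta_l)$ in the second. On each right-hand side all terms
but the first are nonnegative, and by \eqref{cross} the first does not increase
when $\xi_l$ is replaced by $\gamma$. Multiplying by $v_l^2$, we get
\begin{align*}
(w_l-\hat u_l)^2-(v_l-\hat u_l)^2&\ge(1-\gamma)(w_l^2-v_l^2),\\
2(w_l-\theta\hat u_l)^2-(w_l-v_l)^2&\ge(1-\theta^2\gamma^2)(w_l^2-v_l^2).
\end{align*}
Both inequalities also hold for $l>j$, where $\hat u_l=v_l=0$. Summing over all
$l$ and using $\|w\|\ge\|v\|$ proves \eqref{goal}.

{\em Case 2: some index $l$ has $\xi_l>1$ and $\eta_l>1$.}
Let $l_*$ be the last index with $\xi_l>1$, and put $\gamma=\eta_{l_*}$. By
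\eqref{shape}, $\gamma>1$. Moreover, $\xi_l>1$ and $\eta_l\le\gamma$ for
$l\le l_*$, while $\xi_l\le1$ and $\eta_l\ge\gamma$ for $l>l_*$. So
$(1-\xi_l)(\eta_l-\gamma)\ge0$ for $0\le l\le j$. Multiplying by $v_l^2$ and
summing gives $(v-\hat u)^T(w-\gamma v)\ge0$. Since $\|\hat u\|\le\|v\|$, it
follows that
\[
(v-\hat u)^T(w-v)\ge(\gamma-1)\,v^T(v-\hat u)\ge0 .
\]
Thus $\|\hat u-w\|^2\ge\|\hat u-v\|^2+\|v-w\|^2$, and it remains to check that
$\|\hat u-w\|\le\sqrt2\,\|\theta\hat u-w\|$. With $N=\|\hat u\|/\|w\|\le1$ and
$c=\cos\angle(u,w)>0$ we have
\[
\|\theta\hat u-w\|^2=\big((\theta N-c)^2+1-c^2\big)\|w\|^2 .
\]
If $N\le c$, this is smallest at $\theta=1$. If $N>c$, then
$(N-c)^2\le(1-c)^2\le1-c^2$, so the value at $\theta=1$ is at most twice the
value at any other $\theta$.
\end{proof}

\section{Bounds for $\|s_k-\so\|$ and $\sin\angle(s_k,\so)$}

We begin with the bounds that do not involve the spectrum of $A$.

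\begin{theorem}\label{sqrt2}
Let $j\le k$ and $\lambda\ge\lambda_j$. Then \eqref{main} holds. In particular,
\begin{align}
\|s_k-\so\|&\le\sqrt2\,\|s_j-\so\|,\label{quasi}\\
\|s_k-\so\|&\le\sqrt2\,\|s_k(\lo)-\so\|.\label{oracle}
\end{align}
If $\|s_k\|=\Delta$, then moreover
\begin{equation}\label{angle}
\cos\angle(s_k,\so)\ge\cos^2\angle(s_j(\lambda),\so),
\end{equation}
and hence $\sin\angle(s_k,\so)\le\sqrt2\,\sin\angle(s_j(\lambda),\so)$.
\end{theorem}

\begin{proof}
Lemmas \ref{pos} and \ref{mono} give
$\|s_j(\lambda)\|\le\|s_j\|\le\|s_k\|\le\|\so\|$. By \eqref{repr}, Theorem
\ref{three} applies to $u=s_j(\lambda)$, $v=s_k$ and $w=\so$. Taking $t=1$ in
\eqref{forw} proves \eqref{main}. If $\|s_k\|=\Delta$, we may take $tu$ to be the
orthogonal projection of $w$ onto $u$. This gives
$2-2\cos\angle(v,w)\le2\sin^2\angle(u,w)$, which is \eqref{angle}. The last
assertion follows from $1-c^4\le2(1-c^2)$.
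\end{proof}

By \eqref{oracle}, every bound for the Euclidean error of CG on $Hs=-g$ holds for
the GLTR method with an extra factor $\sqrt2$. This includes bounds that exploit
clusters, outliers or a particular vector $g$.

\begin{theorem}\label{lower}
For every $j<m$,
\[
\|s_j-s_{j+1}\|\le\|s_j-s_{j+2}\|\le\dots\le\|s_j-s_m\|\le\|s_j-\so\| .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{mono} we may apply \eqref{back} to $u=s_j$, $v=s_k$, and either
$w=s_{k+1}$ or $w=\so$.
\end{proof}

The method computes the coordinates of its iterates, so $\|s_j-s_k\|$ costs
$O(k)$ operations. It is therefore a cheap lower bound for the error at step $j$,
and it improves with every further iteration.

We now turn to \eqref{main2}. From here on, for a fixed $k$, we write
\begin{equation}\label{names}
w=\so,\quad v=s_k,\quad x=s_k(\lo),\quad y=w-x,\quad f=v-x,\quad
\delta=\lo-\lambda_k\ge0 .
\end{equation}
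The defining equations and \eqref{lanczos} give
\begin{equation}\label{basic}
\pi_kHx=\beta_0p_0,\qquad Hy=\beta_{k+1}x_kp_{k+1},\qquad \pi_kHf=\delta v .
\end{equation}
Consequently, by \eqref{green},
\begin{equation}\label{wron}
W_l(x,y)=\beta_0y_0,\qquad W_l(f,y)=\delta\sum_{i=0}^{l}y_iv_i\qquad(0\le l\le k).
\end{equation}
Lemma \ref{ratio}(i) shows that
\begin{equation}\label{order}
1\le\frac{v_0}{x_0}\le\dots\le\frac{v_k}{x_k},\qquad
1\le\frac{w_0}{x_0}\le\dots\le\frac{w_k}{x_k}=:\psi .
\end{equation}
If $k<m$, then $y_0,\dots,y_k>0$ and $\psi>1$ by Lemma \ref{pos}. When
$H\succ0$, we denote its extreme eigenvalues by $a\le b$ and put
\[
C=\frac{\kappa+1}{2\sqrt\kappa},\qquad \omega=\frac{\kappa-1}{\kappa+1},\qquad
\tau=\|(I-\pi_k)w\| .
\]
Note that $C^{-2}=1-\omega^2$.

The bound $\|y\|\le C\tau$ in the next lemma is the known one for CG; see
\cite[Remark 3]{CP}. Together with \eqref{oracle} it would give only $\sqrt2\,C$
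in \eqref{main2}. To remove the $\sqrt2$, we show that CG does better than this
bound when $\psi$ is large.

\begin{lemma}\label{cg}
Let $H\succ0$ and $k<m$. Then $\psi\le C^2$ and $\|y\|\le C\tau$. If $\psi\ge2$,
then
\[
\|y\|^2\le\frac{4(\psi-1)}{\psi^2}\,C^2\tau^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar w=(I-\pi_k)w=(I-\pi_k)y$. Since $Hw\in\K_k$, relations \eqref{lanczos}
and \eqref{basic} give
\begin{equation}\label{tail}
(I-\pi_k)H\bar w=\beta_{k+1}w_kp_{k+1}=\psi Hy .
\end{equation}
As $Hy\perp\K_k$, we have $\bar w^THy=\|y\|_H^2$, and so
$\|\bar w\|_H^2=\psi\|y\|_H^2$. By \eqref{kant},
\[
\tau^2=\bar w^Ty\le\|\bar w\|_{H^{-1}}\|y\|_H
=\psi^{-1/2}\|\bar w\|_{H^{-1}}\|\bar w\|_H\le\psi^{-1/2}C\tau^2 ,
\]
which proves $\psi\le C^2$. Next, $(bI-H)(H-aI)\succeq0$ implies
\[
ab\|y\|^2\le(a+b)\|y\|_H^2-\|Hy\|^2\le(a+b)\tau\|Hy\|-\|Hy\|^2 .
\]
With $t=\|Hy\|/((a+b)\tau)$ this reads $\|y\|^2\le4t(1-t)C^2\tau^2$. By
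\eqref{tail}, $\psi\|Hy\|\le b\tau$, so $t\le1/\psi$. Both bounds for $\|y\|$
follow.
\end{proof}

\begin{theorem}\label{best}
Let $H\succ0$. Then, for every $k$,
\[
\|s_k-\so\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\|(I-\pi_k)\so\|,\qquad
\sin\angle(s_k,\so)\le\frac{\kappa+1}{2\sqrt\kappa}\,\sin\angle(\so,\K_k).
\]
\end{theorem}

\begin{proof}
The second bound follows from the first because
$\sin\angle(v,w)\le\|v-w\|/\|w\|$. Since $\so=-H^{-1}g\in\K_m$, we have
$s_m=\so$, and we may assume that $k<m$.

{\em Case 1: $w_k>v_k$.}
Let $l_*$ be the first index with $w_l>v_l$. By Lemma \ref{ratio}(ii), $w_l>v_l$
for $l_*\le l\le k$. Put $r=v_{l_*}/x_{l_*}$, so that $1\le r<\psi$ by
\eqref{order}, and define
\[
D_l=(w_l-v_l)^2+\frac{r-1}{r+1}(w_l^2-v_l^2)
=\frac{2r}{r+1}(w_l-v_l)\Big(w_l-\frac{v_l}{r}\Big).
\]
Since $\|v\|\le\|w\|$, we have $\|w-v\|^2\le\sum_lD_l$. We estimate the $D_l$ by
means of \eqref{order}. For $l<l_*$ we have $w_l\le v_l\le rx_l\le rw_l$, so
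$D_l\le0$. For $l_*\le l\le k$ we have $rx_l\le v_l<w_l\le\psi x_l$, so
\[
D_l\le\frac{2r}{r+1}(w_l-rx_l)(w_l-x_l)\le
\frac{2r}{r+1}\,\frac{\psi-r}{\psi-1}\,y_l^2 .
\]
For $l>k$ we have $D_l=2rw_l^2/(r+1)$. Since
$\sum_{l\le k}y_l^2=\|y\|^2-\tau^2$, summation yields
\[
\|w-v\|^2\le\frac{2r}{r+1}\,X\,C^2\tau^2,\qquad
X=\frac{(\psi-r)\|y\|^2+(r-1)\tau^2}{(\psi-1)C^2\tau^2}.
\]
We show that $X\le(r+1)/(2r)$, using Lemma \ref{cg}. If $\psi\le2r$, then
\[
X\le\frac{\psi-r+(r-1)/\psi}{\psi-1}=1-\frac{r-1}{\psi}\le
1-\frac{r-1}{2r}=\frac{r+1}{2r}.
\]
If $\psi>2r$, then $\psi>2$. Since $4r(\psi-r)\le\psi^2$ and $\psi(\psi-1)>2r$,
\[
X\le\frac{4(\psi-r)}{\psi^2}+\frac{r-1}{\psi(\psi-1)}\le
\frac1r+\frac{r-1}{2r}=\frac{r+1}{2r}.
\]

{\em Case 2: $w_k\le v_k$.}
By Lemma \ref{ratio}(ii), $w_l\le v_l$ for all $l\le k$. Put $z=v-\pi_kw$. Then
$0\le z_l\le f_l\le v_l$ and $f_l\ge y_l>0$ for $l\le k$. In particular,
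$\delta>0$. Using $\|v\|\le\|w\|$, we have
\[
\|w-v\|^2=\|z\|^2+\tau^2,\qquad 2v^Tz=2v^T(v-w)\le\|w-v\|^2 .
\]
It therefore suffices to prove that
\begin{equation}\label{need}
\|z\|^2\le2\omega^2\,v^Tz ,
\end{equation}
for then $(1-\omega^2)\|w-v\|^2\le\tau^2$.

If $\omega^2\ge1/2$, then \eqref{need} follows from $0\le z_l\le v_l$. If $k=0$,
then \eqref{kant} gives $w_0/\|w\|=\cos\angle(w,Hw)\ge1/C$. Hence
$z_0/v_0\le1-1/C\le\omega^2$, and \eqref{need} holds again.

There remains the case $k\ge1$ and $\omega^2<1/2$, that is, $C^2<2$. By
\eqref{wron} the ratio $z_l/f_l=1-y_l/f_l$ is nonincreasing for $0\le l\le k$,
and by \eqref{order} the ratio $f_l/v_l=1-x_l/v_l$ is nondecreasing. Applying
\eqref{cheb} with the weights $v_lf_l$, we obtain
\begin{equation}\label{zf}
\|z\|^2\le z^Tf\le\frac{\|f\|^2}{v^Tf}\,v^Tz\le C\,\frac{\|f\|}{\|v\|}\,v^Tz .
\end{equation}
The last step is \eqref{kant} for $B=T_k+\lo I$, because $Bf=\delta v$. From
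$\|v\|\le\|w\|$ and $v^Tx\ge w^Tx$ we get $\|f\|\le\|y\|\le C\tau$. Also
$\|v\|\ge\|\pi_kw\|$, so $\|f\|/\|v\|\le C\tan\angle(w,\K_k)$.

Let $P$ be the Chebyshev polynomial of degree two for $[a,b]$, scaled so that
$P(0)=1$. Then $|P|\le\omega^2/(2-\omega^2)$ on $[a,b]$, and
$w-P(H)w\in\K_1\subseteq\K_k$. Hence
\[
\sin\angle(w,\K_k)\le\frac{\omega^2}{2-\omega^2},\qquad
\tan\angle(w,\K_k)\le\frac{\omega^2}{2\sqrt{1-\omega^2}}=\frac{C\omega^2}{2}.
\]
Now \eqref{zf} gives
$\|z\|^2\le\frac12C^3\omega^2v^Tz\le\sqrt2\,\omega^2v^Tz$, which proves
\eqref{need}.
\end{proof}

The constant in Theorem \ref{best} is smaller than that in \eqref{zsl} by the
factor $4\kappa/(\kappa+1)$, and it tends to one as $\kappa\to1$. Example 3 below
shows that it cannot be reduced.

\begin{remark}
Consider the minimization of $q(s)+\frac{\sigma}{p}\|s\|^p$ with $\sigma>0$ and
$p>2$, which includes cubic regularization. Its global minimizers satisfy the
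first two conditions of Theorem \ref{kkt} with $\lo=\sigma\|\so\|^{p-2}$, and
similarly on $\K_k$; see \cite{CGL}. So \eqref{repr} holds. Lemma \ref{mono} holds
as well, because by Lemma \ref{pos} a decrease of the multiplier would force an
increase of the norm. No other property of the TRS was used in this section.
Hence \eqref{main}, \eqref{quasi}, \eqref{oracle} and Theorems \ref{lower} and
\ref{best} are valid for the Krylov minimizers of this problem too.
\end{remark}

\section{Bounds for $q(s_k)-q(\so)$}

The CG iterate $s_k(\lo)$ minimizes $g^Ts+\frac12s^THs$ over $\K_k$, and its
objective error for that problem is $\frac12\|s_k(\lo)-\so\|_H^2$. We compare this
with the objective error of the GLTR method.

\begin{theorem}\label{obj}
Let $y=\so-s_k(\lo)$. For every TRS and every $k$,
\begin{equation}\label{objb}
\tfrac12\|y\|_H^2\le q(s_k)-q(\so)\le\|y\|_H^2+(\lo-\lambda_k)\|y\|^2 .
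\end{equation}
If $A+\lambda_kI\succeq0$, and in particular if $A\succeq0$, then
\begin{equation}\label{objc}
\tfrac12\|y\|_H^2\le q(s_k)-q(\so)\le2\|y\|_H^2 .
\end{equation}
\end{theorem}

\begin{proof}
We use the notation \eqref{names} and put $E=\|y\|_H^2$. Since $Hy\perp\K_k$, we
have $E=y^THw=\beta_0y_0$. From $g=-Hw$ we get
\[
2\big(q(v)-q(w)\big)=\|v-w\|_H^2+\lo(\|w\|^2-\|v\|^2).
\]
Here $\lo$ may be replaced by $\delta$, because $\lambda_k>0$ implies
$\|v\|=\|w\|=\Delta$. By \eqref{basic}, $\|v-w\|_H^2=E+f^THf=E+\delta v^Tf$.
Therefore
\begin{equation}\label{ident}
2\big(q(v)-q(w)\big)=E+\delta(\|w\|^2-v^Tx)=E+\delta(\|y\|^2+2x^Ty-x^Tf).
\end{equation}
The lower bound follows from $\|x\|\le\|v\|\le\|w\|$. If $k=m$, then $x^Ty=0$ and
$x^Tf\ge0$, and the upper bound follows too. So let $k<m$, in which case $E>0$.

For $0\le l\le k$ put $\phi_l=v_l/x_l\ge1$. For $\phi\ge1$ we have
$(1-\phi^{-2})^2\le\phi-1$, because
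$\phi^4-(\phi-1)(\phi+1)^2=\phi(\phi-1)^2(\phi+1)+1>0$. Hence
\[
2(1-\phi_l^{-2})x_ly_l\le y_l^2+(\phi_l-1)x_l^2=y_l^2+x_lf_l ,
\]
and summation gives
\begin{equation}\label{split}
2x^Ty-x^Tf\le\|y\|^2+2\sum_{l=0}^kx_ly_l\phi_l^{-2}.
\end{equation}

To bound the last sum, note that $f_l=(\phi_l-1)x_l$ and that
$f_{l+1}\ge(\phi_l-1)x_{l+1}$ by \eqref{order}; for $l=k$ both sides of the latter
inequality vanish. It follows that $W_l(f,y)\le(\phi_l-1)W_l(x,y)$. By
\eqref{wron}, this means
\[
F_l:=E+\delta\sum_{i=0}^ly_iv_i\le E\phi_l\qquad(0\le l\le k).
\]
With $F_{-1}=E$ we have $F_l-F_{l-1}=\delta x_ly_l\phi_l\ge0$, and so
\[
2\delta\sum_{l=0}^kx_ly_l\phi_l^{-2}
=2\sum_{l=0}^k\frac{F_l-F_{l-1}}{\phi_l^3}
\le2E^3\sum_{l=0}^k\frac{F_l-F_{l-1}}{F_l^3}
\le2E^3\int_E^\infty\frac{dF}{F^3}=E .
\]
Together with \eqref{ident} and \eqref{split}, this proves \eqref{objb}. If
$A+\lambda_kI\succeq0$, then $H\succeq\delta I$ and $\delta\|y\|^2\le E$, which
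gives \eqref{objc}.
\end{proof}

Thus, on a convex TRS, the objective errors of the GLTR method and of CG with the
optimal multiplier agree within a factor of four at every iteration.

\section{Examples}

The following examples are verified analytically. In each of them $A$ is
tridiagonal with negative off-diagonal entries and $g$ is a negative multiple of
the first coordinate vector. Hence $p_0,\dots,p_{n-1}$ is the standard basis,
$m=n-1$, and $H\succ0$.

\medskip\noindent
{\bf Example 1.} This example shows that \eqref{quasi}, \eqref{oracle} and
\eqref{angle} are sharp. For $0<\rho<\sigma<1$ and $\varepsilon>0$, take
\[
A=\begin{pmatrix}0&-\varepsilon&0\\-\varepsilon&-1/\sigma&-\varepsilon\\
0&-\varepsilon&-1/\rho\end{pmatrix},\qquad g=-p_0,\qquad\Delta=1 .
\]
Then $s_0=p_0$ and $\lambda_0=1$, so all iterates lie on the boundary. As
$\varepsilon\to0$, every limit point of $s_1$ or $\so$ is a nonnegative solution
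of the corresponding diagonal problem in two or three variables. Each of these
problems has exactly one such solution, and we find
\[
s_1\to\big(\sigma,\sqrt{1-\sigma^2},0\big)^T,\qquad
\so\to\big(\rho,0,\sqrt{1-\rho^2}\big)^T .
\]
The first equation of $H\so=-g$ gives $\lo\to1/\rho$. Therefore
$H\to\mathrm{diag}(1/\rho,\,1/\rho-1/\sigma,\,0)$ and $s_1(\lo)\to(\rho,0,0)^T$.
It follows that $\cos\angle(s_0,\so)\to\rho$,
$\cos\angle(s_1,\so)\to\rho\sigma$, and
\[
\frac{\|s_1-\so\|^2}{\|s_0-\so\|^2}\to\frac{1-\rho\sigma}{1-\rho},\qquad
\frac{\|s_1-\so\|^2}{\|s_1(\lo)-\so\|^2}\to\frac{2(1-\rho\sigma)}{1-\rho^2}.
\]
Letting $\sigma\downarrow\rho$ shows that \eqref{angle} is sharp for every acute
angle and that $\sqrt2$ is optimal in \eqref{oracle}. The first ratio tends to
$1+\rho$, so letting $\rho\uparrow1$ shows that $\sqrt2$ is optimal in
\eqref{quasi}.

For fixed $\rho$ and $\sigma$ we also have $\|s_1(\lo)-\so\|_H\to0$, whereas
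\[
q(s_1)-q(\so)\to\tfrac12(\rho+\rho^{-1}-\sigma-\sigma^{-1})>0 .
\]
Hence the upper bound in \eqref{objc} does not extend to all indefinite $A$ with
any absolute constant, and the last term in \eqref{objb} is needed.

\medskip\noindent
{\bf Example 2.} The error can increase even when $A\succ0$. Take
\[
A=\begin{pmatrix}2&-8&0\\-8&259&-30\\0&-30&4\end{pmatrix},\qquad
g=-22p_0,\qquad\Delta=\sqrt{137}.
\]
The leading principal minors of $A$ are $2$, $454$ and $16$. Theorem \ref{kkt}
gives $\lo=1$ and $\so=(10,1,6)^T$. The first iterate is the interior point
$s_0=(11,0,0)^T$, so $\|s_0-\so\|^2=38$. The first coordinate of $s_1(0)$ is
$22\cdot259/454>\Delta$, so $v=s_1$ has norm $\Delta$. From
$(259+\lambda_1)v_1=8v_0$ we get $s_1^T\so\le(10+8/259)\sqrt{137}<117.5$. Hence
$\|s_1-\so\|^2>274-235=39$.

\medskip\noindent
{\bf Example 3.} This example shows that Theorem \ref{best} is sharp for every
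$k\ge1$ and every $\kappa>1$, even for $A\succ0$. Fix $\kappa_0>1$ and put
\[
h_1=\frac{2\kappa_0}{\kappa_0+1},\qquad h_2=\frac{\kappa_0^2+1}{\kappa_0+1},\qquad
\beta=\sqrt{\kappa_0}\,\frac{\kappa_0-1}{\kappa_0+1}.
\]
The matrix $\left(\begin{smallmatrix}h_1&-\beta\\-\beta&h_2\end{smallmatrix}\right)$
has eigenvalues $1$ and $\kappa_0$. Let $H$ be the tridiagonal matrix of order
$k+2$ with diagonal $(1,\dots,1,h_1,h_2)$ and off-diagonal
$(-\varepsilon,\dots,-\varepsilon,-\beta)$, where $\varepsilon>0$ is small. Take
\[
A=H-\tfrac12I,\qquad g=-p_0,\qquad\Delta=\|H^{-1}p_0\| .
\]
Then $A\succ0$ and $\lo=1/2$. As $\varepsilon\to0$, the condition number of $H$
tends to $\kappa_0$, $\Delta\to1$, and $\lambda_0=1/\Delta-1/2\to\lo$. By Lemma
\ref{mono}, $\lambda_k\to\lo$, and all iterates lie on the boundary.

In the notation \eqref{names}, $\tau=w_{k+1}$. Cramer's rule gives
\[
\frac{v_k}{x_k}=\frac{\det(T_k+\lo I)}{\det(T_k+\lambda_kI)}\to1 ,
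\]
and the last equation of $Hw=p_0$ gives $x_k\le w_k=h_2\tau/\beta$. Hence
$f_k/\tau\to0$. By \eqref{head},
\[
\frac{y_k}{\tau}=\beta\,p_k^T(T_k+\lo I)^{-1}p_k\to\frac{\beta}{h_1}
=\frac{\kappa_0-1}{2\sqrt{\kappa_0}} .
\]
Since $\|w-v\|^2\ge\tau^2+(y_k-f_k)^2$, we obtain
\[
\liminf_{\varepsilon\to0}\frac{\|s_k-\so\|^2}{\|(I-\pi_k)\so\|^2}\ge
1+\frac{(\kappa_0-1)^2}{4\kappa_0}=\frac{(\kappa_0+1)^2}{4\kappa_0}.
\]
The same holds for the squared ratio of the sines, because $\|s_k\|=\|\so\|$ and
$s_k-\so\to0$. To make the condition number exactly $\kappa$, take $\kappa_0$
slightly smaller than $\kappa$ and append a suitable decoupled diagonal entry to
$A$ and a zero to $g$. This changes neither the iterates nor the solution.

\section{Conclusion}

The Euclidean error of the GLTR method is not monotone, but it can never grow by
more than the factor $\sqrt2$. The same factor bounds the loss against CG with the
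optimal multiplier. Measured against the best approximation from the Krylov
subspace, the two methods have the same optimal constant
$(\kappa+1)/(2\sqrt\kappa)$. These three constants are sharp. In addition, the
distances between iterates give monotone lower bounds for the error, and on convex
problems the objective errors of the two methods agree within a factor of four. We
do not claim that this last factor is optimal, and we have not determined the best
constants in \eqref{quasi} and \eqref{oracle} under the restriction $A\succeq0$.

\end{document}
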